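# Global Convergence and the Exact Rate of CAVI for Bayesian PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian principal component analysis (BPCA) is usually fitted by coordinate ascent variational inference (CAVI). For a general number of components, the existing guarantee of exponential convergence is local and rests on two assumptions about the stationary points. We remove the locality and both assumptions, and we determine the rate. For every data matrix, number of components and prior precision, CAVI converges from every initialization, and from almost every initialization its limit is a global optimum. For almost every initialization, the Kullback–Leibler divergence to the limit after $t$ iterations has exact order $\rho^{2t}$, with an explicit $\rho<1$. The only exception occurs when an eigenvalue of the data equals an explicit threshold, in which case the exact order is $1/t$. The formula for $\rho$ shows that unequal prior precisions slow CAVI down by a factor proportional to the sample size. We also prove global exponential convergence when the noise precision is learned, for all but finitely many values of one hyperparameter.

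## 1 Introduction

### 1.1 Bayesian principal component analysis

Probabilistic PCA (Tipping and Bishop, 1999) turns principal component analysis into a statistical model, so that the uncertainty in the components can be assessed. In the Bayesian version (Bishop, 1999a), a data matrix $X\in\mathbb R^{n\times d}$, with $n\geq d$, is modeled as
$$X=ZW'+\tau^{-1/2}E .$$
The matrices $Z\in\mathbb R^{n\times k}$ and $E\in\mathbb R^{n\times d}$ have independent standard normal entries. The rows of $W\in\mathbb R^{d\times k}$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors, where $\Lambda$ is diagonal and positive definite. The precision $\tau$ has a gamma prior; outside Section 4.3 we fix it at a value $\tau_0>0$. The posterior $\pi$ is intractable, and the standard method approximates it by a product distribution computed with CAVI (Bishop, 1999b).

Datta, Gagnon and Maire (2025) initiated the study of the speed of this algorithm. Their Theorem 2 gives exponential convergence, at an unspecified rate, when CAVI starts close enough to a stationary point $q^*$. Their Assumption 1 is a smallness condition on the parameters of $q^*$. Their Assumption 2 asks for a nonsingular Hessian at every stationary point, which conflicts with the rotational symmetry of an isotropic prior. They expect that the first assumption can be weakened and the second dropped.

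### 1.2 Contributions and organization of the paper

Section 2 recalls the algorithm. General rates for CAVI are known for log-concave targets (Arnese and Lacker, 2024; Lavenant and Zanella, 2024), which exclude BPCA. They are also known under weak-interaction conditions (Bhattacharya, Pati and Yang, 2025; Caprio, Corenflos and Power, 2026). Those conditions give contraction toward a single fixed point, so they cannot hold globally when there are several optima, or locally when the optima are not isolated. The Łojasiewicz theory of block coordinate descent (Xu and Yin, 2013) yields convergence to a stationary point, at a speed that depends on an unknown exponent.

The global optimum of the variational problem was found by Nakajima, Sugiyama, Babacan and Tomioka (2013). Our subject is the dynamics of CAVI. For related non-Bayesian problems, Panagoda, Berry and Antil (2021) prove linear convergence of an alternating soft SVD algorithm. Bao, Lucas, Sachdeva and Grosse (2020) show that linear autoencoders with unequal ridge penalties have no spurious local minima but are ill conditioned along rotations. Slow rotations in variational factor analysis motivated the accelerations of Luttinen and Ilin (2010).

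*Our contributions are the following.*

- In Section 3, we compute the whole spectrum of the linearized CAVI map at every stationary point (Proposition 2). It follows that every stationary point other than a global optimum is unstable (Proposition 3).
- In Section 4.1, we prove convergence from *every* initialization, exponentially fast away from explicit thresholds (Theorem 1). No eigengap or rank condition on $X$ is needed, and $\Lambda$ may have repeated entries.
- In Section 4.2, we prove our main result (Theorem 2). Almost every trajectory reaches a *global* optimum, with *matching upper and lower bounds* on its speed, both at and away from the thresholds.
- In Section 4.3, we prove global exponential convergence when $\tau$ is learned (Theorem 3).

The proofs draw on several established methods. These are error bounds (Luo and Tseng, 1993), the passage from a Łojasiewicz exponent to a rate (Attouch and Bolte, 2009), and the invariant cones of stable manifold theory (Shub, 1987), which Lee et al. (2019) applied to saddle avoidance. We prove the versions that we need.

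## 2 Variational inference and CAVI

Replacing $(X,W,\Lambda)$ by $(\sqrt{\tau_0}X,\sqrt{\tau_0}W,\Lambda/\tau_0)$ sets the noise precision to $1$ and changes no Kullback–Leibler (KL) divergence. We work in these units. In terms of the original model:

- $\lambda_1\geq\dots\geq\lambda_d\geq0$ are the eigenvalues of $\tau_0X'X$, and $\lambda_j=0$ for $j>d$;
- $0<\ell_1\leq\dots\leq\ell_k$ are the diagonal entries of $\Lambda/\tau_0$, after relabeling the columns.

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

The variational family consists of the products $q=q_Wq_Z$, where $q_W=\mathcal N(\mu_W,I_d\otimes\Sigma_W)$ and $q_Z=\mathcal N(\mu_Z,I_n\otimes\Sigma_Z)$ have independent rows with positive definite covariances. Put $\Gamma_W=d\Sigma_W+\mu_W'\mu_W$ and $\Gamma_Z=n\Sigma_Z+\mu_Z'\mu_Z$. Up to constants, both $\mathrm{KL}(q\|\pi)$ and the negative evidence lower bound (ELBO) equal
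$$\Psi(q)=-\operatorname{tr}(\mu_Z'X\mu_W)+\tfrac12\operatorname{tr}(\Gamma_W\Gamma_Z+\Lambda\Gamma_W+\Gamma_Z)-\tfrac d2\log\det\Sigma_W-\tfrac n2\log\det\Sigma_Z .$$
CAVI minimizes $\Psi$ over $q_W$ and then over $q_Z$, through the maps
$$
\begin{aligned}
F:&\quad \Sigma_W=(\Lambda+\Gamma_Z)^{-1},&\mu_W&=X'\mu_Z\Sigma_W,\\
G:&\quad \Sigma_Z=(I_k+\Gamma_W)^{-1},&\mu_Z&=X\mu_W\Sigma_Z .
\end{aligned}\tag{1}
$$
The state of the algorithm is $x=(\mu_Z,\Sigma_Z)$. With $T=G\circ F$, an initialization $x_0$ produces $x_t=T^t(x_0)$ and $q^{(t)}=(F(x_{t-1}),x_t)$.

As a function of one block, $\Psi$ is a constant plus the KL divergence from that block to its update. Hence the stationary points of $\Psi$ are the pairs $(F(x),x)$ with $T(x)=x$. We identify them with the fixed points of $T$.

The symmetries of the problem form the compact group
$$\mathcal G=\{(U,V,O)\in O(n)\times O(d)\times O(k):UX=XV,\ O\Lambda=\Lambda O\}.$$
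It acts by $q\mapsto(V\mu_WO',O\Sigma_WO',U\mu_ZO',O\Sigma_ZO')$. The action is isometric, preserves $\Psi$ and commutes with the updates. An *orbit* always means a $\mathcal G$-orbit.

## 3 Theoretical analysis of the stationary points

The results of this section are proved in Appendix A.

### 3.1 On the form of the stationary points

The *threshold* of column $j$ is the larger root of $(\beta-n)(\beta-d)=\ell_j\beta$, namely
$$\beta_j=\tfrac12\Big(n+d+\ell_j+\sqrt{(n+d+\ell_j)^2-4nd}\Big).$$
It exceeds $n$ and increases strictly with $\ell_j$. To a number $e_j>0$ we associate
$$R_j=\sqrt{(n-d)^2+4\ell_je_j},\quad p_j=\frac{R_j+n-d}2,\quad h_j=\frac{R_j-n+d}{2\ell_j},\quad\omega_j=e_j-\frac{n+d+R_j}2 .\tag{2}$$

**Proposition 1.** *A point is stationary if and only if, after a rotation $O$ commuting with $\Lambda$, it has the following normal form. There are numbers $e_1,\dots,e_k$ and a set $\mathcal A$ of active columns such that:*

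- *$\Sigma_W^{-1}=\operatorname{diag}(p_j)$ and $\Sigma_Z^{-1}=\operatorname{diag}(h_j)$.*
- *For $j\notin\mathcal A$, we have $e_j=\beta_j$, and the $j$-th columns of $\mu_W$ and $\mu_Z$ vanish.*
- *For $j\in\mathcal A$, we have $e_j>\beta_j$, and these columns are $\sqrt{\omega_j/p_j}\,v_j$ and $\sqrt{\omega_j/h_j}\,u_j$. The $v_j$ are orthonormal, $X'Xv_j=e_jv_j$, and $u_j=Xv_j/\sqrt{e_j}$.*

*The stationary points form finitely many orbits.*

For global minimizers, this shrunken SVD and its thresholds are due to Nakajima et al. (2013). We give a derivation that covers all stationary points and is stable under perturbation.

The eigenvalues of $X'X$ that remain, with multiplicity, after removing $(e_j)_{j\in\mathcal A}$ are called *unused*. A stationary point is *resonant* if an unused eigenvalue equals $\beta_j$ for some $j\notin\mathcal A$. This property depends only on the orbit.

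**Remark 1.** Assumption 1 of Datta et al. (2025) implies, in our units, that $\|X\|^2\|\Sigma_W\|\|\Sigma_Z\|<1$ at some stationary point. Since $p_jh_j=e_j$, this forces $\lambda_1<e_j$ for all $j$. No column is then active, and $\lambda_1<\beta_1$. Their theorem therefore applies only when the unique stationary point has $\mu_W=0$ and $\mu_Z=0$. Theorem 1 below contains that case.

### 3.2 On the spectrum of the linearized updates

For active columns $i$ and $j$, define
$$\Delta_{ij}=(e_i-e_j)(\ell_j-\ell_i),\qquad\gamma_{ij}=\omega_iR_j+\omega_jR_i-\tfrac14(R_i-R_j)^2,$$
$$\chi_{ij}(z)=(z-1)^2(e_ie_jz-nd)+\gamma_{ij}\,z(z-1)+\Delta_{ij}\,z.\tag{3}$$
The *Fisher norm* of a perturbation of $x=(\mu_Z,\Sigma_Z)$ is given by
$$|(\dot\mu,\dot\Sigma)|_x^2=\operatorname{tr}(\dot\mu\Sigma_Z^{-1}\dot\mu')+\tfrac n2\operatorname{tr}\big((\Sigma_Z^{-1}\dot\Sigma)^2\big).$$

**Proposition 2.** *At a fixed point $x$, the Jacobian $J=DT(x)$ is self-adjoint and positive semidefinite for $|\cdot|_x$. Apart from additional zeros, its eigenvalues are:*

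- *(a) $\lambda/e_j$, for every unused eigenvalue $\lambda$ and every $j$;*
- *(b) the roots of $\chi_{ij}$ for active $i<j$, and the roots of $\chi_{jj}(z)/(z-1)$ for active $j$;*
- *(c) $\beta_i/\beta_j$, for $i$ active and $j$ inactive;*
- *(d) $nd/(\beta_i\beta_j)$, for $i\leq j$ not both active.*

Stability is decided by the factorization $\chi_{ij}(1)=(e_i-e_j)(\ell_j-\ell_i)$. Let $r$ be the number of $j\leq k$ with $\lambda_j>\beta_j$; these indices are $1,\dots,r$. We call the problem *critical* if $\lambda_j=\beta_j$ for some $j\leq k$.

**Proposition 3.** *The global minimizers of $\Psi$ form a single orbit $\mathcal O^*$, with normal form*
$$\mathcal A=\{1,\dots,r\},\qquad e_j=\max(\lambda_j,\beta_j).\tag{4}$$
*On $\mathcal O^*$ the spectrum of $J$ lies in $[0,1]$. At every other stationary point, $J$ has an eigenvalue larger than $1$. The orbit $\mathcal O^*$ is resonant if and only if the problem is critical.*

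**Definition 1.** The rate $\rho$ is the largest number smaller than $1$ in the list (a)–(d), evaluated at (4).

We have $\rho>0$. If $r=0$, the list contains $nd/\beta_1^2\in(0,1)$. If $r\geq1$, the two roots of $\chi_{11}(z)/(z-1)$ have product $nd/\lambda_1^2\in(0,1)$.

## 4 Theoretical analysis of CAVI in the general case

Throughout this section, $X$, $k$, $\Lambda$ and $\tau_0$ are arbitrary. The proofs for Sections 4.1 and 4.2 are in Appendix B.

### 4.1 On the convergence from every initialization

Let $\psi(x)=\Psi(F(x),x)$, and let $\varepsilon(x)=\|T(x)-x\|$ be the length of one step. The following error bound replaces the assumption of a nonsingular Hessian.

**Proposition 4.** *Every orbit $\mathcal O$ of fixed points has a neighborhood on which, for some constant $C$,*
$$\operatorname{dist}(x,\mathcal O)\leq C\varepsilon(x)^{1/3},\qquad|\psi(x)-\psi(\mathcal O)|\leq C\varepsilon(x)^{4/3}.$$
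*If $\mathcal O$ is not resonant, the exponents improve to $1$ and $2$, respectively.*

**Theorem 1 (Global convergence).** *From every initialization, $q^{(t)}$ converges to a stationary point $q^\infty$, and $\mathrm{KL}(q^{(t)}\|q^\infty)=O(1/t)$. Moreover:*

- *(i) If $q^\infty$ is not resonant, then $\mathrm{KL}(q^{(t)}\|q^\infty)=O(\kappa^t)$, where $\kappa<1$ does not depend on the initialization.*
- *(ii) Suppose that no $\beta_j$ belongs to $\{\lambda_1,\dots,\lambda_d\}$. Then (i) applies to every initialization. For $0<\eta\leq1/2$, the ELBO increases by more than $\eta$ in at most $C\log(1/\eta)$ iterations, where $C$ does not depend on the initialization.*

### 4.2 On the limit and the exact rate

We write $f_t\asymp g_t$ when $f_t/g_t$ stays between two positive constants for large $t$. These constants may depend on the initialization.

**Theorem 2 (Global optimality and exact rate).** *For Lebesgue-almost every initialization, $q^\infty$ is a global minimizer of $\mathrm{KL}(q\|\pi)$ over the variational family, and*
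$$\mathrm{KL}(q^{(t)}\|q^\infty)\asymp\begin{cases}\rho^{2t}&\text{if the problem is not critical},\\1/t&\text{if the problem is critical}.\end{cases}$$
*Suppose further that the problem is not critical and that $x_0$ is random, with a bounded and compactly supported density. Then there is a constant $C$, depending only on the problem and on this density, such that for every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\mathrm{KL}(q^{(t)}\|q^\infty)\leq C\eta^{-C}\rho^{2t}\qquad\text{for all }t\geq1.\tag{5}$$

The proof also shows that $\|x_t-x_\infty\|$ has exact order $\rho^t$ or $t^{-1/2}$, respectively. The number of iterations needed for each further digit of accuracy is governed by $1/(1-\rho)$, which we now estimate.

**Corollary 1 (The cost of unequal prior precisions).**

*(i) At (4), if $i<j\leq r$ and $\Delta_{ij}>0$, the largest root $z_{ij}$ of $\chi_{ij}$ satisfies*
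$$\frac13\Big(1+\frac{\gamma_{ij}}{\Delta_{ij}}\Big)\leq\frac1{1-z_{ij}}\leq1+\frac{\gamma_{ij}}{\Delta_{ij}} .$$

*(ii) Fix $d$, $k$ and $\ell_1,\dots,\ell_k$. Let $n\to\infty$ with $\lambda_j/n\to s_j$, where $s_1>\dots>s_k>\max(s_{k+1},1)$. If $\Lambda\propto I_k$, then*
$$\rho\to\max\Big\{\frac{s_{k+1}}{s_k},\ \max_{i\leq j\leq k}\Big(1-\frac{s_i+s_j-2}{s_is_j}\Big)\Big\}<1 .$$
*Otherwise,*
$$n(1-\rho)\to\min_{i,j:\ \ell_i<\ell_j}\frac{(s_i-s_j)(\ell_j-\ell_i)}{s_i+s_j-2}.$$

In this regime an isotropic prior costs a bounded number of iterations per digit, and every other fixed prior costs order $n$. Datta et al. (2025) observed non-orthogonal fitted components for $k>1$. By Proposition 1, the limiting components are orthogonal up to a rotation commuting with $\Lambda$. That rotation, or the slow convergence in (ii), may explain their observation.

### 4.3 On the case of an unknown noise precision

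We return to the original units and give $\tau$ a gamma prior with shape $a$ and rate $b$. CAVI then has a third block, a gamma distribution with shape $a+nd/2$, whose mean we also denote by $\tau$. Each iteration updates $q_W$ and $q_Z$ with $\tau$ in place of $\tau_0$, and then sets
$$\tau\leftarrow\frac{2a+nd}{2b+\mathcal E(q)},\qquad\mathcal E(q)=\mathbb E_q\|X-ZW'\|^2 .\tag{6}$$

**Theorem 3 (Learned precision).** *Fix any $X$, $k$, $\Lambda$ and $a>0$. For all but finitely many $b>0$, three-block CAVI converges exponentially to a stationary point from every initialization, both in its parameters and in KL divergence.*

The proof is in Appendix C.

## 5 Limitations and broader impact

The rate $\rho$ is explicit, but the multiplicative constants and the exponent $C$ in (5) come from compactness arguments. We do not bound their dependence on $n$, $d$ and $k$. Theorem 3 does not assert that the limit is globally optimal. All our results use a fully observed $X$ and a fixed $\Lambda$, so missing data and hyperpriors on $\Lambda$ are not covered.

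The work is mathematical. Its main practical consequence is that, with unequal prior precisions and a large sample, small ELBO increments need not mean that the individual components have converged.

## Appendix A. Details of the analysis of the stationary points

For a state $x$, write $x=(B,H^{-1})$ and $F(x)=(A,P^{-1})$, and let $a_j$ be the columns of $A$.

The pair $(p_j,h_j)$ in (2) is the unique positive solution of $ph=e_j$ and $p-\ell_jh=n-d$. Also
$$\omega_j=e_j-p_j-d=e_j-\ell_jh_j-n.\tag{7}$$
Both $p_j$ and $h_j$ have positive derivative in $e_j$, and hence so does
$$\varphi_j(e_j):=\omega_j/p_j=h_j-1-d/p_j .$$
At $e_j=\beta_j$ the solution is $p_j=\beta_j-d$ and $h_j=(\beta_j-n)/\ell_j$. Therefore $\varphi_j(\beta_j)=0$.

### A.1 An approximate normal form

**Lemma 1.** *Let $x$ range over a compact set of states, with $\varepsilon=\varepsilon(x)$ small enough. After a rotation commuting with $\Lambda$, there are numbers $e_j$ in a compact subset of $(0,\infty)$ such that, up to errors $O(\varepsilon)$,*
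$$P=\operatorname{diag}(p_j),\quad H=\operatorname{diag}(h_j),\quad A'A=\operatorname{diag}(\varphi_j(e_j)),\quad X'Xa_j=e_ja_j,\quad B=XAH^{-1}.\tag{8}$$

*Proof.* By (1),
$$AP=X'B,\qquad P=\Lambda+nH^{-1}+B'B,$$
$$BH=XA+O(\varepsilon),\qquad H=I+dP^{-1}+A'A+O(\varepsilon).$$
We compute $HP$ in two ways:
$$HP=H\Lambda+nI+HB'B=H\Lambda+nI+A'X'B+O(\varepsilon),$$
$$HP=P+dI+A'AP+O(\varepsilon)=P+dI+A'X'B+O(\varepsilon).$$
Subtracting eliminates the data:
$$P=H\Lambda+(n-d)I+O(\varepsilon).$$

Since $P$ is symmetric, $H_{ij}=O(\varepsilon)$ whenever $\ell_i\neq\ell_j$. A rotation commuting with $\Lambda$ diagonalizes the remaining blocks of $H$. Call the diagonal entries $h_j$, and put $p_j=\ell_jh_j+n-d$ and $e_j=p_jh_j$. These numbers satisfy (2), which gives the first two relations in (8). The equation for $H$ gives the third, and the equation for $BH$ gives the fifth. The fourth follows from $X'XA=X'BH+O(\varepsilon)=APH+O(\varepsilon)$. ∎

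*Proof of Proposition 1.* Apply Lemma 1 with $\varepsilon=0$. The $a_j$ are orthogonal, and $\|a_j\|^2=\varphi_j(e_j)$. So either $a_j=0$ and $e_j=\beta_j$, or $a_j$ is an eigenvector of $X'X$ with eigenvalue $e_j>\beta_j$. This is the normal form. Conversely, (7) shows that every normal form satisfies (1).

There are finitely many possible vectors $(e_j)$. Two normal forms with the same vector differ by a change of singular bases of $X$, which is an element of $\mathcal G$. ∎

### A.2 The spectrum

*Proof of Proposition 2.* We may assume the normal form. Use the following coordinates for perturbations:
$$\alpha=\dot\mu_WP^{1/2},\quad S=\sqrt{d/2}\,P^{1/2}\dot\Sigma_WP^{1/2},\quad\tilde\alpha=\dot\mu_ZH^{1/2},\quad\tilde S=\sqrt{n/2}\,H^{1/2}\dot\Sigma_ZH^{1/2}.$$
In them the Fisher norm is Euclidean, and
$$\nabla^2\Psi=\begin{pmatrix}I&-K'\\-K&I\end{pmatrix},\tag{9}$$
where $K$ is the matrix of the bilinear form $\operatorname{tr}(\dot\mu_Z'X\dot\mu_W)-\frac12\operatorname{tr}(\dot\Gamma_W\dot\Gamma_Z)$. Differentiating the two optimality conditions gives $DF=K'$ and $DG=K$. Thus $J=KK'$, as is standard for alternating minimization (see Ghorbani, Javadi and Montanari, 2018, Appendix A).

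Let $\alpha_j,\tilde\alpha_j$ be the columns of $\alpha,\tilde\alpha$. For active $i$, put $\alpha_{ij}=v_i'\alpha_j$ and $\tilde\alpha_{ij}=u_i'\tilde\alpha_j$. The bilinear form equals
$$\sum_j\frac{\tilde\alpha_j'X\alpha_j}{\sqrt{e_j}}-\frac12\sum_{i,j}\frac{\big(\sqrt{\omega_i}\tilde\alpha_{ij}+\sqrt{\omega_j}\tilde\alpha_{ji}+\sqrt{2n}\tilde S_{ij}\big)\big(\sqrt{\omega_i}\alpha_{ij}+\sqrt{\omega_j}\alpha_{ji}+\sqrt{2d}S_{ij}\big)}{\sqrt{e_ie_j}},$$
where the terms carrying $\omega_i=0$ are absent for inactive $i$.

Complete $(u_i,v_i)_{i\in\mathcal A}$ to singular bases of $X$. Each unused singular pair and each column $j$ give a $1\times1$ block $\sqrt{\lambda/e_j}$ of $K$. This proves (a). The $n-d$ remaining left directions give zeros. The rest of $K$ splits into one block for each pair $i\leq j$.

*Two active columns.* Put $m_j=e_j-\omega_j=(n+d+R_j)/2$. By (7), $(m_j-n)(m_j-d)=\ell_je_j$, that is,
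$$m_j^2+(n+d)\omega_j+nd=(n+d+\ell_j)e_j.\tag{10}$$
For $i<j$, in the orthonormal coordinates $(\alpha_{ij},\alpha_{ji},\sqrt2S_{ij})$ and their analogues for $Z$, the block is $M/\sqrt{e_ie_j}$, where
$$M=\begin{pmatrix}m_i&-\sqrt{\omega_i\omega_j}&-\sqrt{d\omega_i}\\-\sqrt{\omega_i\omega_j}&m_j&-\sqrt{d\omega_j}\\-\sqrt{n\omega_i}&-\sqrt{n\omega_j}&-\sqrt{nd}\end{pmatrix}.$$
Its determinant is $-e_ie_j\sqrt{nd}$. Put $N=2\omega_i\omega_j+(n+d)(e_i+e_j)$. Direct expansion and (10) give, respectively,
$$\|M\|^2=2e_ie_j+nd-\gamma_{ij}\qquad\text{and}\qquad\|M\|^2=N+e_i\ell_i+e_j\ell_j-nd .$$
Up to sign, the nine $2\times2$ minors of $M$ are:

- $e_ie_j-e_i\omega_j-e_j\omega_i$, whose square is $e_i^2m_j^2+e_j^2m_i^2-e_i^2e_j^2+2e_ie_j\omega_i\omega_j$;
- $e_i\sqrt{nd}$, $e_i\sqrt{n\omega_j}$ and $e_i\sqrt{d\omega_j}$, and the same three with $i$ and $j$ exchanged;
- two zeros.

By (10), their squares sum to $e_ie_j(N+e_i\ell_j+e_j\ell_i-e_ie_j)$. By the Cauchy–Binet formula, the characteristic polynomial of $MM'/(e_ie_j)$, multiplied by $e_ie_j$, is
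$$e_ie_jz^3-\|M\|^2z^2+(N+e_i\ell_j+e_j\ell_i-e_ie_j)z-nd .$$
Its value at $1$ is $\Delta_{ij}$, and its coefficients of $z^3$, $z^2$ and $z^0$ are those of $\chi_{ij}$. So it equals $\chi_{ij}$.

For $i=j$ active, the block in the coordinates $(\alpha_{jj},S_{jj})$ is obtained by setting $i=j$ in $M/e_j$ and restricting to $(1,-1,0)^\perp$. That matrix and its transpose both fix $(1,-1,0)$, so one factor $z-1$ is removed. This proves (b).

*One active column.* If $i$ is active and $j$ is not, delete the second row and column of $M$. By (10), the resulting block of $K$ has squared norm $(n+d+\ell_i)/\beta_j$. Its squared determinant is $nd/\beta_j^2$. Since $\beta_i+nd/\beta_i=n+d+\ell_i$, its squared singular values are $\beta_i/\beta_j$ and $nd/(\beta_i\beta_j)$.

*No active column.* The block is the scalar $-\sqrt{nd/(\beta_i\beta_j)}$. This completes (c) and (d). ∎

*Proof of Proposition 3.* Consider a stationary point at which no eigenvalue of $J$ exceeds $1$. By (c), $\ell_i\leq\ell_j$ whenever $i$ is active and $j$ is not. By (b), $\Delta_{ij}=\chi_{ij}(1)\geq0$ for all active pairs. After permuting columns with equal $\ell_j$, we therefore have $\mathcal A=\{1,\dots,s\}$ and $e_1\geq\dots\geq e_s$ for some $s$.

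By (a), every unused eigenvalue is at most every $e_j$. Hence $e_j=\lambda_j>\beta_j$ for $j\leq s$, and $\lambda_j\leq\lambda_{s+1}\leq e_j=\beta_j$ for $j>s$. This is (4).

Up to a constant, $\Psi$ is a nonnegative term plus the KL divergence from $q$ to the prior. Its sublevel sets are thus compact, and a minimizer exists. At any minimizer, (9) is positive semidefinite, so the spectrum of $KK'$ lies in $[0,1]$. The minimizers are therefore exactly the orbit of (4).

Finally, $\lambda_i\leq\lambda_{r+1}\leq\beta_{r+1}\leq\beta_j$ whenever $i>r$ and $r<j\leq k$. So resonance of $\mathcal O^*$ and criticality are both equivalent to $r<k$ and $\lambda_{r+1}=\beta_{r+1}$. ∎

## Appendix B. Details of the analysis of CAVI dynamics

### B.1 Descent and the error bound

Let $\mathcal S$ be the set of states whose mean has its columns in the range of $X$. It is an open convex subset of a Euclidean space. The map $T$ takes values in $\mathcal S$, and $F$ depends only on the orthogonal projection of $x$ onto $\mathcal S$. This projection pulls null sets back to null sets, and it maps bounded, compactly supported densities to densities of the same kind. We may thus take $x_0\in\mathcal S$. Restricting to $\mathcal S$ does not change the nonzero eigenvalues of $J$.

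For every state, $P\succeq\Lambda+B'B$. Hence $\|A\|_{\rm op}^2\leq\lambda_1/\ell_1$ and $P^{-1}\preceq I/\ell_1$. The next state therefore satisfies
$$I\preceq\Sigma_Z^{-1}\preceq\big(1+(d+\lambda_1)/\ell_1\big)I,\qquad\|\mu_Z\|_{\rm op}^2\leq\lambda_1 .$$
So *a single compact set $\mathcal K\subset\mathcal S$ contains $x_t$ for all $t\geq1$ and all initializations.* Below, $c$ and $C$ denote positive constants that may change from line to line.

On compact parameter sets, the KL divergence between Gaussians is bounded above and below by constant multiples of the squared parameter distance. The update of $q_Z$ lowers $\Psi$ by the KL divergence from $x$ to $T(x)$. Moreover, $\nabla\psi(x)=\nabla_Z\Psi(F(x),x)$, while $\nabla_Z\Psi(F(x),T(x))=0$. On compact sets we thus have
$$\psi(x)-\psi(T(x))\geq c\,\varepsilon(x)^2,\qquad\|\nabla\psi(x)\|\leq C\varepsilon(x).\tag{11}$$
For a convergent trajectory, the same comparison gives
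$$c\|x_t-x_\infty\|^2\leq\mathrm{KL}(q^{(t)}\|q^\infty)\leq C\|x_{t-1}-x_\infty\|^2 .\tag{12}$$

*Proof of Proposition 4.* Since $\mathcal O$ is compact, it suffices to prove the distance bounds along a subsequence of any sequence of states approaching $\mathcal O$. Apply Lemma 1 to each term, and pass to a subsequence on which $e_j\to e_j^*$ and $a_j\to a_j^*$. The limit is a normal form in $\mathcal O$; let $\mathcal A$ be its active set.

Let $\Pi_j$ be the orthogonal projector onto $\ker(X'X-e_j^*I)$, which may be trivial. On the orthogonal complement, $X'X-e_jI$ has a uniformly bounded inverse. So (8) gives
$$(I-\Pi_j)a_j=O(\varepsilon),\qquad(e_j-e_j^*)a_j=O(\varepsilon).\tag{13}$$

*Active columns.* Here $a_j^*\neq0$, so $e_j=e_j^*+O(\varepsilon)$. The eigenvectors $\Pi_ja_j/\sqrt{\varphi_j(e_j^*)}$, $j\in\mathcal A$, have Gram matrix $I+O(\varepsilon)$. Gram–Schmidt within each eigenspace gives orthonormal eigenvectors $\bar v_j$ with
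$$a_j=\sqrt{\varphi_j(e_j^*)}\,\bar v_j+O(\varepsilon).$$

*Inactive columns.* Here $e_j^*=\beta_j$. Since $\varphi_j(\beta_j)=0$, we have $\|a_j\|^2\leq C|e_j-\beta_j|+C\varepsilon$. Multiplying by $\|a_j\|$ and using (13) gives $\|a_j\|^3=O(\varepsilon)$.

If $\mathcal O$ is not resonant, the range of $\Pi_j$ is spanned by some of the $\bar v_i$, $i\in\mathcal A$. The relations $a_i'a_j=O(\varepsilon)$ then give $\Pi_ja_j=O(\varepsilon)$, and so $a_j=O(\varepsilon)$. In both cases $e_j-\beta_j=O(\|a_j\|^2+\varepsilon)$, because $\varphi_j$ has positive derivative.

The normal form built from $(e_j^*)$ and $(\bar v_j)$ lies in $\mathcal O$. By (8), its distance to the rotated state is $O(\varepsilon^{1/3})$, and $O(\varepsilon)$ in the nonresonant case.

*Function values.* Let $\bar x\in\mathcal O$ be nearest to $x$. Put $y=x-\bar x$ and $\mathcal H=\nabla^2\psi(\bar x)$. In the nonresonant case, $\psi(x)-\psi(\bar x)=O(\|y\|^2)=O(\varepsilon^2)$.

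In general, comparing the Taylor expansions of $\psi$ and $\nabla\psi$ eliminates the cubic term:
$$\psi(x)-\psi(\bar x)=\tfrac13\langle\nabla\psi(x),y\rangle+\tfrac16\langle y,\mathcal Hy\rangle+O(\|y\|^4).$$
The spectrum of the symmetric operator $\mathcal H$ is constant along $\mathcal O$. Thus $|\langle y,\mathcal Hy\rangle|\leq C\|\mathcal Hy\|^2$, with $C$ determined by the nonzero eigenvalues. Also $\mathcal Hy=\nabla\psi(x)+O(\|y\|^2)$. By (11), the right side of the display is $O(\varepsilon\|y\|+\varepsilon^2+\|y\|^4)=O(\varepsilon^{4/3})$. ∎

### B.2 Proof of Theorem 1

Write $\varepsilon_t=\varepsilon(x_t)$. By (11), $\sum_t\varepsilon_t^2<\infty$, so every limit point is fixed. The fixed points form finitely many disjoint compact orbits, and $\varepsilon_t\to0$. Hence $x_t$ approaches a single orbit $\mathcal O$.

Apply Proposition 4 and Lemma 2 (Appendix D) to $f_t=\psi(x_t)-\psi(\mathcal O)$ for large $t$. With (12), this gives convergence, the bound $O(1/t)$ and part (i). The rate $\kappa$ is uniform because there are finitely many orbits.

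Let $\mathcal V$ be the finite set of stationary values. Away from the fixed points, $\varepsilon$ is bounded below on $\mathcal K$. So
$$\operatorname{dist}(\psi(x),\mathcal V)\leq C\varepsilon(x)^{4/3}\qquad(x\in\mathcal K).\tag{14}$$
Under the hypothesis of (ii), no orbit is resonant, and (14) holds with exponent $2$.

In that case, consider the integral of $(\operatorname{dist}(v,\mathcal V)+\eta)^{-1}$ over a bounded interval containing $\psi(\mathcal K)$. It is at most $C\log(1/\eta)$. Suppose that a step lowers $\psi$ by $D\geq\eta/2$. By (11) and (14), the integrand is at least $c/D$ on the interval of length $D$ that this step traverses. These intervals do not overlap, so there are at most $C\log(1/\eta)$ such steps. Part (ii) follows because $\Psi(q^{(t)})-\Psi(q^{(t+1)})\leq\psi(x_{t-1})-\psi(x_{t+1})$. ∎

The same device bounds the length of all trajectories at once. The function $\operatorname{dist}(v,\mathcal V)^{-3/4}$ is integrable on bounded intervals. By (11), step $t$ traverses $[\psi(x_t)-c\varepsilon_t^2,\psi(x_t)]$, and by (14) the function is at least $c/\varepsilon_t$ there. Consequently there is $L<\infty$ such that
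$$\sum_t\varepsilon_t\leq L\qquad\text{for every trajectory in }\mathcal K.\tag{15}$$

### B.3 Proof of Theorem 2

**Step 1: $T$ does not collapse volume.** Given $T(x)=(\mu_Z^+,\Sigma_Z^+)$ with $x\in\mathcal S$, we recover $x$ by
$$A=X^\dagger\mu_Z^+(\Sigma_Z^+)^{-1},\qquad dP^{-1}=(\Sigma_Z^+)^{-1}-I-A'A,$$
$$B=(X')^\dagger AP,\qquad nH^{-1}=P-\Lambda-B'B,$$
where $\dagger$ denotes the pseudoinverse. These formulas define a smooth left inverse on a neighborhood of $T(\mathcal S)$. So $T$ is an injective local diffeomorphism of $\mathcal S$. Preimages of null sets are null, and $|\det DT|$ is bounded below on compact sets.

**Step 2: escape from the saddles.** Let $x_0$ have a bounded, compactly supported density, and enlarge $\mathcal K$ to contain the support. By Step 1, the density of $x_t$ is at most $C^{t+1}$.

By Proposition 3, Lemma 3 applies at each fixed point outside $\mathcal O^*$, with some $\sigma>1$ and $E^+\neq\{0\}$. Cover these fixed points by finitely many of the resulting balls, and let $\sigma>1$ now denote the smallest of their rates.

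Consider the points whose trajectory stays in one given ball up to time $N$. By Lemma 3, every slice of this set parallel to $E^+$ has diameter at most $C\sigma^{-N}$. By Fubini's theorem, its volume is at most $C\sigma^{-N}$. Therefore
$$\mathbb P(x_t,\dots,x_{t+N}\text{ all lie in one of the balls})\leq C^{t+1}\sigma^{-N}.$$
Take $N_t=\lceil C_0(t+1+\log(1/\eta))\rceil$, with $C_0$ so large that this probability is at most $\eta2^{-t-1}$ for $N=N_t$. With probability at least $1-\eta$, none of these events occurs. We work on that event.

Fix a sublevel set $\mathcal L=\{x\in\mathcal K:\psi(x)\leq\psi(\mathcal O^*)+\eta_0\}$. We take $\eta_0>0$ so small that $\mathcal L$ contains no other fixed point and lies in the neighborhood of $\mathcal O^*$ given by Proposition 4. This set is forward invariant. Choose $r_0\geq r_1>0$ such that, for $x\in\mathcal K$:

- if $x$ is within $r_0$ of $\mathcal O^*$, then $x\in\mathcal L$;
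- if $x$ is within $r_0$ of another fixed point, its $r_0$-neighborhood lies in one of the balls;
- otherwise, $\varepsilon(x)\geq r_1$.

Let $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with $\|x_t-x_{t_i}\|\geq r_1$. If $x_{t_i}\notin\mathcal L$, the last two properties give $t_{i+1}\leq t_i+N_{t_i}$. By (15), at most $1+L/r_1$ of the $t_i$ are finite. So the trajectory enters $\mathcal L$ at a time
$$t^*\leq C(1+\log(1/\eta)),\tag{16}$$
and its limit lies in $\mathcal O^*$. Let $\eta\to0$, and cover $\mathcal S$ by countably many compact balls with their uniform densities. It follows that almost every trajectory converges to a global minimizer.

**Step 3: unusually fast trajectories form a null set.** Fix $x^*\in\mathcal O^*$ and a number $\sigma\in(0,1)$ outside the spectrum of $J$. Let $E^\pm$ be as in Lemma 3. We claim the following.

> If $\dim E^+>\dim\mathcal O^*$, the initializations with $x_\infty\in\mathcal O^*$ and $x_t-x_\infty=o(\sigma^t)$ form a null set.

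Let $\mathcal W$ be the set of points whose trajectory stays in the ball of Lemma 3 and converges to $x^*$ with error $o(\sigma^t)$. By that lemma, the difference $y$ of two distinct points of $\mathcal W$ satisfies $|y^+|<|y^-|$. So $\mathcal W$ is a Lipschitz graph over a subset of $E^-$.

The compact homogeneous manifold $\mathcal O^*$ is covered by finitely many charts $z\mapsto g(z)x^*$, where $g$ is smooth with values in $\mathcal G$. By equivariance, each trajectory in the claim eventually enters one of the sets $\{g(z)w:w\in\mathcal W\}$, with $z$ ranging over a chart. Such a set is a locally Lipschitz image of a subset of a space of dimension $\dim\mathcal O^*+\dim E^-<\dim\mathcal S$. It is therefore null, and Step 1 proves the claim.

Since $\mathcal O^*$ consists of fixed points, its tangent space is contained in $\ker(J-I)$.

**Step 4: the noncritical case.** By Propositions 3 and 4 and Lemma 2, trajectories starting in $\mathcal L$ converge exponentially, with uniform constants. Apply Lemma 4 in the Fisher norm at $x_\infty$. These norms are uniformly equivalent on $\mathcal O^*$, so
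$$\|x_t-x_\infty\|\leq C\rho^{t-t^*}\qquad(t\geq t^*),$$
with a uniform $C$. The bound also holds for $t<t^*$, since $\mathcal K$ is bounded. With (12) and (16), this proves (5) and the almost-everywhere upper bound.

Choose $\sigma<\rho$ larger than $\rho^2$ and larger than all eigenvalues below $\rho$. Then $E^+$ contains $\ker(J-I)$ and the nontrivial space $\ker(J-\rho I)$, so Step 3 applies. By Lemma 4, $\liminf\rho^{-t}\|x_t-x_\infty\|>0$ for almost every initialization. The lower bound follows from (12).

**Step 5: in the critical case, exponential convergence is exceptional.** Here $\lambda_{r+1}=\beta_{r+1}$. Let $u$ be an unused left singular vector for $\lambda_{r+1}$. By the proof of Proposition 2(a), perturbing column $r+1$ of $B$ along $u$ gives a vector in $\ker(J-I)$.

A tangent vector to $\mathcal O^*$ has mean component $\Omega B+B\tilde\Omega$ for some matrices $\Omega,\tilde\Omega$. Its column $r+1$ is orthogonal to $u$, because that column of $B$ is zero and $u'B=0$. Hence $\dim\ker(J-I)>\dim\mathcal O^*$.

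By Lemma 4, exponential convergence to a point of $\mathcal O^*$ implies an error $O(\rho^t)$. Step 3 with $\sigma\in(\rho,1)$ shows that this happens only for a null set of initializations.

**Step 6: the lower bound in the critical case.** In view of Theorem 1 and (12), it remains to prove a dichotomy. A trajectory with limit in $\mathcal O^*$ either converges exponentially, or satisfies $\delta_t:=\operatorname{dist}(x_t,\mathcal O^*)\geq ct^{-1/2}$ for large $t$.

At $\bar x\in\mathcal O^*$, write
$$T(\bar x+y)=\bar x+Jy+Q(y,y)+O(\|y\|^3),$$
with $Q$ bilinear, and let $\Pi$ be the spectral projector onto $\ker(J-I)$. We first show that
$$\Pi Q(\xi,\xi)=0\qquad\text{whenever }J\xi=\xi.\tag{17}$$
As $\theta\to0$, we have $\varepsilon(\bar x+\theta\xi)=O(\theta^2)$, so (11) gives $\nabla^2\psi(\bar x)\xi=0$. Since $\bar x$ is a minimizer, the cubic term along $\xi$ vanishes too. Thus $\psi(\bar x+\theta\xi)-\psi(\bar x)\leq C\theta^4$.

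For each fixed $s\geq0$, step $s$ of the trajectory from $\bar x+\theta\xi$ equals $\theta^2J^sQ(\xi,\xi)+O(\theta^3)$. Its image under $\Pi$ is $\theta^2\Pi Q(\xi,\xi)+O(\theta^3)$. Sum (11) over $N$ steps, divide by $\theta^4$ and let $\theta\to0$. This gives $N\|\Pi Q(\xi,\xi)\|^2\leq C$ for every $N$, which proves (17).

Now let $\bar x\in\mathcal O^*$ be nearest to $x_t$, and put $y=x_t-\bar x$ and $w_t=x_{t+1}-x_t$. Then
$$w_t=(J-I)y+Q(y,y)+O(\delta_t^3).$$
Hence $w_t=O(\delta_t)$ and $(I-\Pi)y=O(\|w_t\|+\delta_t^2)$. Applying (17) to $\xi=\Pi y$ gives
$$\Pi w_t=O(\delta_t\|w_t\|+\delta_t^3).$$
We also have
$$w_{t+1}=Jw_t+O(\delta_t\|w_t\|),\qquad|Jw_t|_{\bar x}\leq\rho|w_t|_{\bar x}+|\Pi w_t|_{\bar x}.$$
The Fisher norms at $\bar x$, $x_t$ and $x_{t+1}$ agree up to factors $1+O(\delta_t)$. Put $\zeta_t=|w_t|_{x_t}$ and $\bar\rho=(1+\rho)/2$. For some $C_1$ and all large $t$, we obtain
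$$\zeta_{t+1}\leq\bar\rho\,\zeta_t+C_1\delta_t^3,\qquad\delta_{t+1}\geq\delta_t-C_1\zeta_t .$$

Choose $C_2$ with $\bar\rho+C_1/C_2<1$. If $\zeta_t>C_2\delta_t^3$ for all large $t$, then $\zeta_t$ decays geometrically, and convergence is exponential.

Otherwise, $\zeta_t\leq C_2\delta_t^3$ at arbitrarily late times. At such a time, if it is late enough,
$$\delta_{t+1}\geq\delta_t(1-C_1C_2\delta_t^2),\qquad\zeta_{t+1}\leq(\bar\rho C_2+C_1)\delta_t^3\leq C_2\delta_{t+1}^3 .$$
By induction, both inequalities hold from then on. If some $\delta_t$ is zero, the trajectory is eventually constant. If not, $\delta_{t+1}^{-2}\leq\delta_t^{-2}+C$, and so $\delta_t\geq ct^{-1/2}$. ∎

### B.4 Proof of Corollary 1

(i) The three roots of $\chi_{ij}$ lie in $[0,1)$, by Proposition 3 and because $\chi_{ij}(1)>0$. The sum of $1/(1-z)$ over these roots is the logarithmic derivative of $\chi_{ij}$ at $1$, which equals $1+\gamma_{ij}/\Delta_{ij}$. The largest of three positive terms lies between one third of their sum and their sum.

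(ii) We have $\beta_j=n+O(1)$, so $r=k$ for large $n$. Also $R_j=n+O(1)$ and $\omega_j/n\to s_j-1$. Hence
$$\gamma_{ij}/n^2\to s_i+s_j-2,\qquad\Delta_{ij}/n\to(s_i-s_j)(\ell_j-\ell_i),$$
$$n^{-2}\chi_{ij}(z)\to z(z-1)\big(s_is_j(z-1)+s_i+s_j-2\big).$$
The limit has the simple roots $0$, $1$ and $1-(s_i+s_j-2)/(s_is_j)\in(0,1)$.

If $\ell_i=\ell_j$, the root of $\chi_{ij}$ near $1$ equals $1$ and does not enter Definition 1. If $\ell_i<\ell_j$, it equals $1-(1+o(1))\Delta_{ij}/\gamma_{ij}$. The largest eigenvalue of type (a), if there is one, tends to $s_{k+1}/s_k<1$. Types (c) and (d) are absent. Both limits follow. ∎

## Appendix C. Details of the analysis with an unknown noise precision

*Proof of Theorem 3.* Up to a constant, the negative ELBO is
$$\tilde\Psi(q,\tau)=\frac\tau2\mathcal E(q)+b\tau-\Big(a+\frac{nd}2\Big)\log\tau+\mathrm{KL}\big(q\,\|\,\text{prior of }(W,Z)\big).$$
Its sublevel sets are compact, so each trajectory stays in a compact set. Take $(x,\tau)$ as the state, let $\tilde\psi$ be the minimum of $\tilde\Psi$ over $q_W$, and let $\varepsilon$ be the length of a full step. Since $\tilde\Psi$ is strongly convex in $\tau$ on compact sets, the descent inequality in (11) holds for $\tilde\psi$.

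*The equation for $\tau$.* Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $X'X$ in the original units. For a given $\tau$, the normalized problem has $\lambda_i=\tau\nu_i$, $\ell_j=\Lambda_{jj}/\tau$ and thresholds $\beta_j(\tau)$. At one of its normal forms, $\Gamma_W=\operatorname{diag}(h_j-1)$ and $\Gamma_Z=\operatorname{diag}(p_j-\ell_j)$. Hence, by (7),
$$\tau\mathcal E=\sum_i\lambda_i+\sum_j\big[(h_j-1)(p_j-\ell_j)-2\omega_j\big]=\sum_i\lambda_i+\sum_j(n+d+\ell_j-e_j).$$
Using $n+d+\ell_j-\beta_j=nd/\beta_j$, we can rewrite this as
$$2b+\mathcal E-\frac{2a+nd}\tau=2b+\sum_{\nu_i\text{ unused}}\nu_i-\Phi_{\mathcal A}(\tau),\tag{18}$$
where
$$\Phi_{\mathcal A}(\tau)=\frac1\tau\Big[2a+nd-\sum_{j\in\mathcal A}\Big(n+d+\frac{\Lambda_{jj}}\tau\Big)-\sum_{j\notin\mathcal A}\frac{nd}{\beta_j(\tau)}\Big].$$
By (6), the fixed points of three-block CAVI are the two-block fixed points at which (18) vanishes.

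*The exceptional values of $b$.* Each $\Phi_{\mathcal A}$ is smooth, semialgebraic and independent of $b$. The zero set of its derivative is a finite union of points and intervals, so it has finitely many critical values. Each equation $\tau\nu_i=\beta_j(\tau)$ has at most one solution, because $\beta_j(\tau)$ is strictly decreasing.

There are finitely many choices of $\mathcal A$ and of the unused eigenvalues. Exclude each $b$ for which, for one of these choices, $2b+\sum_{\rm unused}\nu_i$ is a critical value of $\Phi_{\mathcal A}$ or is its value at one of those solutions. This excludes finitely many $b$.

For any other $b$, the zeros of (18) are simple. They form a discrete semialgebraic set, so they are finite in number. The fixed points thus form finitely many orbits, and none of them is resonant.

*The error bound.* Let a sequence of states $(x,\tau)$ tend to a fixed point $(x^*,\tau^*)$. Normalize each term with its own $\tau$, and follow the nonresonant part of the proof of Proposition 4. Its estimates are uniform near $\tau^*$, because the eigenspaces of $\tau X'X$ and $\Lambda/\tau$ do not depend on $\tau$, and distinct eigenvalues stay separated.

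Along a subsequence, that proof gives $e_j=\tau\nu_{i(j)}+O(\varepsilon)$ for active $j$, where $\nu_{i(j)}$ is the eigenvalue used by column $j$ in the limit. For inactive $j$, it gives $a_j=O(\varepsilon)$ and $e_j=\beta_j(\tau)+O(\varepsilon)$. So $x$ is within $O(\varepsilon)$ of a two-block fixed point for the precision $\tau$, with the same active set and the same assignment of eigenvalues as the limit.

The update (6) changes $\tau$ by at most $\varepsilon$. Hence (18) yields $\Phi_{\mathcal A}(\tau)-\Phi_{\mathcal A}(\tau^*)=O(\varepsilon)$. The zero is simple, so $\tau-\tau^*=O(\varepsilon)$. The normal form depends smoothly on $\tau$. Therefore $(x,\tau)$ is within $O(\varepsilon)$ of the orbit of $(x^*,\tau^*)$.

That orbit consists of stationary points of $\tilde\psi$, so $|\tilde\psi(x,\tau)-\tilde\psi(x^*,\tau^*)|\leq C\varepsilon^2$ near it. As in Section B.2, each trajectory approaches a single orbit, and Lemma 2 gives exponential convergence of the parameters. The KL divergence to the limit is at most a constant times the squared parameter distance. ∎

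## Appendix D. Auxiliary lemmas

**Lemma 2.** *Let $\varepsilon_t=\|x_{t+1}-x_t\|$. Suppose that $f_t\geq0$ satisfies $f_t-f_{t+1}\geq c\varepsilon_t^2$ and $f_t\leq C\varepsilon_t^\theta$.*

- *If $\theta=2$, then $x_t$ converges and $\|x_t-x_\infty\|\leq C'\sqrt{f_0}\,\kappa^t$, where $C'$ and $\kappa<1$ depend only on $c$ and $C$.*
- *If $\theta=4/3$, then $x_t$ converges and $\|x_t-x_\infty\|=O(t^{-1/2})$.*

*Proof.* If some $f_t$ vanishes, the sequence is constant from then on. For $\theta=2$, we have $f_{t+1}\leq(1-c/C)f_t$ and $\varepsilon_t\leq\sqrt{f_t/c}$, and we sum the geometric series.

For $\theta=4/3$, we have $f_t-f_{t+1}\geq c'f_t^{3/2}$. By convexity, $f_{t+1}^{-1/2}\geq f_t^{-1/2}+c'/2$, so $f_t=O(t^{-2})$. The Cauchy–Schwarz inequality gives $\sum_{s=t}^{2t-1}\varepsilon_s\leq\sqrt{tf_t/c}=O(t^{-1/2})$. Summing over dyadic blocks finishes the proof. ∎

**Lemma 3.** *Let $x^*$ be a fixed point of $T$, and write $|\cdot|=|\cdot|_{x^*}$. Let $\sigma>0$ lie outside the spectrum of $J$. Let $E^+$ and $E^-$ be the sums of the eigenspaces for the eigenvalues above and below $\sigma$, and decompose $y=y^++y^-$ accordingly. There is an open ball around $x^*$ with the following property. If two trajectories stay in it up to time $N$, and their difference $y_t$ satisfies $|y_0^+|\geq|y_0^-|$, then $|y_N|\geq\sigma^N|y_0^+|$.*

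*Proof.* Choose $0<\eta\leq\sigma/2$ such that all eigenvalues are at distance at least $2\eta$ from $\sigma$. Choose a ball on which $T-J$ is $\eta$-Lipschitz. If $|y_t^+|\geq|y_t^-|$, then $|y_{t+1}-Jy_t|\leq2\eta|y_t^+|$. Consequently $|y_{t+1}^+|\geq\sigma|y_t^+|\geq|y_{t+1}^-|$, and the claim follows by induction. ∎

**Lemma 4.** *Let $J$ be self-adjoint with spectrum in $[0,\rho]\cup\{1\}$, where $0<\rho<1$. Suppose that $|y_{t+1}-Jy_t|\leq C|y_t|^2$ and $|y_t|\leq C\kappa^t$, with $0<\kappa<1$. Then $|y_t|\leq C'\rho^t$, where $C'$ depends only on $C$, $\kappa$ and $\rho$.*

*Moreover, let $\sigma\in(\rho^2,\rho)$ exceed every eigenvalue smaller than $\rho$. Then either $\liminf\rho^{-t}|y_t|>0$ or $y_t=o(\sigma^t)$.*

*Proof.* The component of $y_t$ in $\ker(J-I)$ tends to zero and has increments $O(\kappa^{2t})$, so it is $O(\kappa^{2t})$. The remaining component is
$$O\Big(\rho^t+\sum_{s<t}\rho^{t-1-s}\kappa^{2s}\Big)=O\big(\max(\rho,\kappa^{3/2})^t\big).$$
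We may thus replace $\kappa$ by $\max(\rho,\kappa^{3/2})$. Finitely many repetitions give the first claim.

The errors $y_{t+1}-Jy_t$ are now $O(\rho^{2t})$. Let $\Pi_\rho$ be the orthogonal projector onto $\ker(J-\rho I)$. The sequence $\rho^{-t}\Pi_\rho y_t$ has increments $O(\rho^t)$, so it converges. If its limit is nonzero, the first alternative holds.

Otherwise $\Pi_\rho y_t=O(\rho^{2t})$. The component in $\ker(J-I)$ is also $O(\rho^{2t})$. The components for the smaller eigenvalues are $o(\sigma^t)$, by the same convolution bound as above with those eigenvalues in place of $\rho$. ∎
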